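\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\gr}{gr}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\ff}{\mathbb F}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An unbounded gap to the cutset bound for linear repair of regenerating codes on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the nodes of a regenerating code are placed on a graph, the cost of repair is the number of symbols sent over the edges. Patra and Barg bounded this cost by cutset inequalities and attained the bound for MSR codes on trees. We show that on general graphs linear repair can exceed the cutset bound by an unbounded factor.

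Suppose that each of $n$ nodes stores $l$ symbols and is repaired by a linear procedure to which each of the other nodes contributes at most $\beta$ symbols. Put $r=l/\beta$ and $t=n/r$. For every fixed $t>32$ and all large $n$ we construct a graph on which {\em every} linear code with at most $rl$ redundant symbols, over {\em any} finite field, needs $\Omega(t)$ times the cutset bound for an average node. This covers linear MSR, determinant, cascade, and Moulin codes, and the code may be designed for the graph. The order $t$ is best possible.

We also estimate the worst-case gap of a given linear MSR code with $n-1$ helpers. With $\mu=\min\{t,1+\ln r\}$, intermediate processing on a suitable spanning tree is within a factor $30\mu$ of the cutset bound on every connected graph. In any fixed characteristic, every such code has a graph on which all linear procedures, even with unrestricted contributions of the helpers, lose a factor $\mu^{1-o(1)}$.
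\end{abstract}

\section{Introduction}

A regenerating code with parameters $(n,k,d,\beta,l,M)$ stores a file of $M$ symbols on $n$ nodes, $l$ symbols per node \cite{Dimakis10}. Any $k$ nodes determine the file, and a failed node is restored from $d$ helpers that contribute $\beta$ symbols each. We consider exact repair, in which the lost symbols themselves are recovered. Minimum Storage Regenerating (MSR) codes have
\[
M=kl,\qquad \beta=\frac{l}{d-k+1},
\]
and this value of $\beta$ meets the cutset bound. Linear MSR codes exist for all $n,k,d$ \cite{Rashmi11,Cadambe13,Ye17}. Thus, if the helpers are connected directly to the failed node, cuts determine the cost of repair at minimum storage.

Patra and Barg \cite{PB1,PB2,PB3} placed the nodes on a connected graph and charged one unit for each symbol sent over an edge. The data of the helpers can be relayed to the failed node along shortest paths, which they call Accumulate-and-Forward (AF). It can also be combined on the way, which they call Intermediate Processing (IP). For MSR codes they proved that a set $E$ of helpers must send at least $\min\{|E|\beta,l\}$ symbols, and that IP with any linear MSR code attains this bound on a tree \cite{PB1}. On a graph with cycles the same inequalities form a linear program, whose value we call the cutset bound. In \cite{PB2} they turned to determinant, cascade, and Moulin codes \cite{Elyasi16,Elyasi20,Duursma21}, found a gap between their bounds and their procedures, and asked which of the two is responsible.

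These works raise a general question: do cuts determine the cost of repair on a graph, at least up to a constant factor? For functional repair at minimum storage a cutset linear program gives the exact cost \cite{Gerami13}. We show that for exact repair of linear regenerating codes by linear procedures the answer is negative.

Repair in \cite{PB1,PB2} takes place on the subgraph spanned by the failed node and its helpers. We discard the other nodes and assume throughout that $n=d+1$ and $\beta\le l\le d\beta$. Put
\begin{equation}\label{eq:par}
r=\frac l\beta,\qquad t=\frac nr,\qquad \mu=\min\{t,\,1+\ln r\}.
\end{equation}
An MSR code has $r=n-k$ and rate $1-1/t$. On every graph, AF costs at most $t$ times the cutset bound.

Our main result, Theorem~\ref{thm:main}, shows that this factor cannot be avoided. For fixed $t>32$ and large $n$ there is a graph on which the cutset bound is $\Omega(t)$ times smaller than the cost of AF, and yet no linear procedure with at most $\beta$ symbols per helper improves on AF by more than an absolute constant factor, on average over the failed node. One graph serves for all finite fields and all linear codes with $M\ge(n-r)l$. This condition holds for every code family for which IP is developed in \cite{PB2}.

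When $t$ is large compared with $\ln r$, processing does help. Theorem~\ref{thm:upper} shows that IP on a suitable spanning tree is always within a factor $30\mu$ of the cutset bound. Theorem~\ref{thm:mds} gives, for every linear MDS code of characteristic $p$, a graph on which all linear procedures lose a factor $\Omega(\mu/(\ln p\,\ln^3 2\mu))$. In this theorem the graph depends on the code, but the helpers may contribute any number of symbols. Hence, in fixed characteristic, every linear MSR code has worst-case gap $\mu^{1-o(1)}$, and the tree procedure of Patra and Barg is nearly optimal in the worst case.

The closest work outside distributed storage concerns multiple unicast sessions in undirected networks. Coding can beat routing in such networks \cite{Zhang26}, so distances in the graph do not by themselves give lower bounds. Cao \cite{Cao26} proved that the cut bound can exceed the coding capacity by an unbounded factor. For linear codes his factor is logarithmic in fixed characteristic and nearly logarithmic over all fields. Lower bounds for linear protocols based on ranks, and the use of Cayley graphs for such separations, appear in \cite{Cao26} and the works cited there, and we claim no priority for either idea.

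These results do not apply to repair, which has a single sink and no prescribed demands. The function computed at the sink is chosen by the designer of the code, and for one failed node it can be fitted to the graph, as in functional repair. Our lower bounds therefore treat all $n$ failures together, using the fact that their repair equations lie in a common dual code of small dimension.

In Sec.~\ref{sec:bounds} we define the model, prove a lower bound in which cuts are replaced by subspaces, and analyze repair on trees. In Sec.~\ref{sec:graphs} we construct graphs of matrices with a small cutset bound. The two converse theorems are proved in Secs.~\ref{sec:main} and~\ref{sec:mds}. An isoperimetric inequality is proved in the Appendix.

\section{Bounds on the Repair Bandwidth}\label{sec:bounds}

Let $F$ be a finite field and let $\cC\subset(F^l)^n$ be a linear code of dimension $M$ with codewords $(C_1,\dots,C_n)$. Let $G$ be a connected graph on $V=[n]$ with distance $\rho$. Each edge gives two arcs, and $\partial E$ denotes the set of arcs that leave $E\subset V$.

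\subsection{Linear procedures and the cutset bound}

A {\em linear procedure} for the failed node $f$ is a sequence of $B_f$ transmissions, and $B_f$ is its bandwidth. In the $j$th transmission a vertex $u_j$ sends to a neighbor $v_j$ the symbol
\[
y_j=a_j^\intercal C_{u_j}+\sum_{i<j}\alpha_{ji}y_i .
\]
Here $\alpha_{ji}=0$ unless $v_i=u_j$, and $a_j=0$ if $u_j=f$. We require that $C_f=\sum_j b_jy_j$ for all codewords, where $b_j\in F^l$ is zero unless $v_j=f$. Edges may be used repeatedly and in both directions.

The procedure is {\em $\beta$-limited} if for each helper $i$ the vectors $a_j$ with $u_j=i$ span a space of dimension at most $\beta$. This includes any linear processing of the $\beta$ symbols that a helper provides in the model of \cite{PB1,PB2}. Given a procedure for each $f$, we write $\bar B=\frac1n\sum_fB_f$.

Define $w_j\in F^l$ by the backward recursion $w_j=b_j+\sum_{i>j}\alpha_{ij}w_i$. Substitution shows that the output equals $\sum_{i\ne f}A_{fi}C_i$, where $A_{fi}=\sum_{j:u_j=i}w_ja_j^\intercal$. Put $A_{ff}=-I$ and let $U_{fi}\subset F^l$ be the column space of $A_{fi}$. Then
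\begin{equation}\label{eq:ranks}
\sum_{i\ne f}\dim U_{fi}\le B_f,
\end{equation}
and a $\beta$-limited procedure has $\dim U_{fi}\le\beta$ for $i\ne f$.

Let $X=(F^l)^n/\cC$ be the space of syndromes, and let $X_i\subset X$ be the image of the $i$th factor $F^l$. The matrix $[A_{f1},\dots,A_{fn}]$ annihilates $\cC$. It therefore defines a linear map
\[
P_f:X\to F^l\quad\text{with}\quad P_fX_i=U_{fi},\qquad P_fX_f=F^l .
\]
Extending scalars changes none of these dimensions, so we may replace $F$ by a finite extension.

The {\em cutset bound} is
\begin{equation}\label{eq:LP}
\Lambda(G,f)=\min\Big\{\sum_e c(e):\ c\ge0,\ \ c(\partial E)\ge\min\{|E|\beta,l\}\ \text{ for all } E\subset V\setminus\{f\}\Big\},
\end{equation}
where $e$ runs over the arcs. For an MSR code, every $\beta$-limited procedure has $B_f\ge\Lambda(G,f)$; see \cite[Lemma II.1 and Sec.~V]{PB1}. At interior points of the tradeoff, the estimates for a set $E$ given in \cite[Sec.~II]{PB2} do not exceed $\min\{|E|\beta,l\}$. Thus $\Lambda$ is at least as large as any bound obtained by combining them.

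\subsection{A lower bound from subspaces}

A {\em labeling} assigns to each vertex $v$ a subspace $Q_v$ of a finite-dimensional space $Y$. Given a labeling, put
\begin{equation}\label{eq:S}
S=\sum_{i\in V}X_i\otimes Q_i\subset X\otimes Y,\qquad
R_f=\dim(P_f\otimes I)S=\dim\sum_{i\in V}U_{fi}\otimes Q_i,
\end{equation}
and let $\bar R$ be the average of $R_f$ over $f$.

\begin{lemma}\label{lem:sub}
Every linear procedure for $f$ satisfies
\[
R_f\le l\dim Q_f+\sum_{j=1}^{B_f}\dim\big(Q_{u_j}/(Q_{u_j}\cap Q_{v_j})\big).
\]
In particular, if all labels have dimension at most $N$ and $\dim(Q_u/(Q_u\cap Q_v))\le\lambda N$ on every arc, then
\begin{equation}\label{eq:sub}
\bar R\le N(l+\lambda\bar B).
\end{equation}
\end{lemma}

\begin{proof}
Let $Q'_j$ be a complement of $Q_{u_j}\cap Q_{v_j}$ in $Q_{u_j}$, and put $T=F^l\otimes Q_f+\sum_jw_j\otimes Q_j'$. We show by downward induction on $j$ that $w_j\otimes Q_{u_j}\subset T$.

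The vector $w_j$ is a combination of $b_j$ and of vectors $w_i$ with $i>j$ and $u_i=v_j$. Since $b_j=0$ unless $v_j=f$, the induction hypothesis gives $w_j\otimes Q_{v_j}\subset T$. The claim follows because $Q_{u_j}\subset Q_{v_j}+Q'_j$.

For $i\ne f$, the space $U_{fi}$ lies in the span of the $w_j$ with $u_j=i$. Hence $U_{fi}\otimes Q_i\subset T$ for all $i$, and $R_f\le\dim T$.
\end{proof}

\begin{example}\label{ex:cut}
Take $Y=F$, with $Q_v=F$ on a set $E$ of helpers and $Q_v=0$ elsewhere. The lemma says that at least $\dim\sum_{i\in E}U_{fi}$ symbols leave $E$. For an $(n,k)$ MDS code and $|E|\ge n-k$ this dimension is $l$, since otherwise there would be a nonzero parity check on at most $k$ nodes. Thus cuts are the labelings with $\dim Y=1$.
\end{example}

\subsection{Repair on a spanning tree}

Let $\cC$ be a linear regenerating code, and fix a spanning tree rooted at $f$. Let $D^*(v)$ consist of $v$ and its descendants. In the IP procedure of \cite{PB1,PB3}, the vertex $v$ sends to its parent either the $|D^*(v)|\beta$ symbols provided by $D^*(v)$ or the partial sum $\sum_{i\in D^*(v)}A_{fi}C_i$, whichever is shorter. This procedure is $\beta$-limited and has bandwidth
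\begin{equation}\label{eq:tree}
\sum_{v\ne f}\min\{|D^*(v)|\beta,\ l\}.
\end{equation}
To compare it with $\Lambda$ we use two standard tools of network design: clustering in a random order \cite{FRT04} and random sampling of terminals \cite{GKR03}.

\begin{theorem}\label{thm:upper}
For every linear regenerating code, every connected graph $G$, and every $f$, the AF procedure has bandwidth at most $t\Lambda(G,f)$. The IP procedure on a suitable spanning tree has bandwidth at most $30\mu\Lambda(G,f)$.
\end{theorem}

\begin{proof}
Let $c$ attain $\Lambda=\Lambda(G,f)$. The sets $E_j=\{v:\rho(v,f)\ge j\}$, $j\ge1$, have disjoint boundaries, and $c(\partial E_j)\ge|E_j|\beta/t$. Summing on $j$ gives $\beta\sum_v\rho(v,f)\le t\Lambda$. This proves the first claim, and gives the same bound for IP on a tree of shortest paths. It remains to find a tree of cost at most $30(1+\ln r)\Lambda$.

Let $N_j(v)$ be the ball of radius $j$ about $v$. Let $s_v$ be the least $j$ for which this ball contains $f$ or has more than $r$ vertices. Adjacent vertices have $|s_v-s_w|\le1$. We first show that
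\begin{equation}\label{eq:radii}
\beta\sum_vs_v\le4(1+\ln r)\Lambda .
\end{equation}
Order the vertices uniformly at random, and let $x_j(v)$ be the first vertex of $N_j(v)$. For each $j\ge0$, divide the vertices with $s_v>2j$ into classes according to $x_j(v)$. The class $E$ of $v$ lies in $N_{2j}(v)$. It therefore has at most $r$ vertices and avoids $f$, so $c(\partial E)\ge|E|\beta$. Summed over all classes and all $j$, the right-hand sides give at least $\frac12\beta\sum_vs_v$.

Consider an arc $(v,w)$. We have $N_{j-1}(v)\subset N_j(w)\subset N_{j+1}(v)$. Hence the arc can leave the class of $v$ at level $j$ only if $j=0$, or $s_w\le2j<s_v$, or $1\le j<s_v/2$ and $x_{j-1}(v)\ne x_{j+1}(v)$. The first two cases account for at most two values of $j$. The expected number of changes in the sequence $x_0(v),\dots,x_{s_v-1}(v)$ is at most $\sum_{2\le i\le r}1/i\le\ln r$, and each change accounts for at most two values of $j$. Thus the arc is counted at most $2+2\ln r$ times on average, which proves \eqref{eq:radii}.

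Now mark each helper independently with probability $1/r$. Call $f$ and the marked vertices terminals, and let $\tau$ be the least number of edges in a tree that connects them. Give the edge $uv$ the weight $(c(u,v)+c(v,u))/l$. For each marked $v$ add a unit flow from $v$ along shortest paths. The flow goes to $f$ if $f\in N_{s_v}(v)$, and is otherwise split equally among the vertices of $N_{s_v}(v)$. It adds weight at most $s_v$.

If $E$ contains a marked vertex and avoids $f$, its boundary now has weight at least $\min\{|E|/r,1\}+\max\{1-|E|/r,0\}=1$. Whenever every cut separating terminals has weight at least one, $\tau$ is at most twice the total weight \cite{GW95}. Therefore
\[
l\,\EE\tau\le2\Lambda+2\beta\sum_vs_v\le10(1+\ln r)\Lambda .
\]
Let $\delta_v$ be the distance from a helper $v$ to the nearest terminal other than $v$. A walk around the tree shows that the sum of $\delta_v$ over the marked vertices is at most $2\tau$. Since $\delta_v$ is independent of whether $v$ is marked, $\beta\sum_v\EE\delta_v\le2l\,\EE\tau$.

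Send one unit of flow from each helper to a nearest terminal, and then to $f$ along the tree. Charge $\min\{\beta x,l\}$ for an arc that carries flow $x$. The expected charge is at most $3l\,\EE\tau\le30(1+\ln r)\Lambda$. The charge is concave and nondecreasing, so its minimum over all flows with these supplies is attained at a vertex of the flow polyhedron. Such a vertex is supported on a spanning tree directed toward $f$, and its charge is \eqref{eq:tree}.
\end{proof}

\section{Graphs of Matrices}\label{sec:graphs}

We need graphs in which every set has a large boundary, while the labels change slowly along the edges. The labels will be built from $m\times m$ matrices. For such a matrix $H$ over $F$, let $\gr(H)=\{(x,Hx):x\in F^m\}$. If $\rk(H_j-H'_j)\le\kappa\le m$ for $j=1,\dots,K$, then
\begin{equation}\label{eq:lip}
\dim\Big(\bigotimes_{j=1}^K\gr(H_j)\cap\bigotimes_{j=1}^K\gr(H'_j)\Big)\ge(m-\kappa)^K\ge\Big(1-\frac{K\kappa}m\Big)m^K .
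\end{equation}

\subsection{Expanding walks and the cutset bound}

A {\em walk} is a reversible Markov chain $W$, with stationary distribution $\pi$, on a set $\Gamma$ of $m\times m$ matrices over a finite field or over $\ZZ$. We require that $W(H,H)>0$ and that each step add a product of a column and a row. Inner products are taken in $L^2(\pi)$. The walk is {\em $(\phi,\epsilon)$-expanding} if every function $\psi:\Gamma\to[0,1]$ with mean $a$ satisfies
\begin{equation}\label{eq:exp}
\ip{\psi}{W(1-\psi)}\ge2\phi\,a(1-a)-\epsilon .
\end{equation}
A {\em block} is a finite graph whose vertices have {\em positions} in $\Gamma$. Two distinct vertices at positions $H,H'$ are adjacent when $W(H,H')>0$. The block is {\em $\epsilon$-accurate} if the position of a uniformly random vertex is within total variation distance $\epsilon$ of $\pi$.

\begin{lemma}\label{lem:LP}
Let $G$ have diameter at most $\Delta$ and contain $h\ge1$ disjoint $\epsilon$-accurate blocks of a $(\phi,\epsilon)$-expanding walk, where $\phi\le1$ and $\epsilon\le\phi/(32\Delta)$. Let $O$ be the set of vertices outside the blocks. Then for any vertices $o$ and $f$,
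\[
\Lambda(G,f)\le\frac{3tl}\phi+5hl\Delta+\beta\sum_{v\in O}\rho(v,o).
\]
\end{lemma}

\begin{proof}
Consider a block with $n_0$ vertices, of which $s_H$ have position $H$. Give each of its arcs from position $H$ to position $H'$ the weight
\[
c_0=\frac{n_0}{\phi}\cdot\frac{\pi(H)W(H,H')}{s_Hs_{H'}} .
\]
The total weight is at most $n_0/\phi$.

Let $E$ be a subset of the block with $|E|\le n_0/2$. Let $\psi(H)$ be the fraction of the vertices at $H$ that lie in $E$, and put $\psi=0$ at unoccupied positions. These positions have total mass at most $\epsilon$, and the mean $a$ of $\psi$ is within $\epsilon$ of $|E|/n_0$. By \eqref{eq:exp},
\[
c_0(\partial E)\ge n_0\Big(2a(1-a)-\frac{2\epsilon}\phi\Big)\ge|E|-\frac{4\epsilon n_0}\phi\ge|E|-\frac{n_0}{8\Delta}.
\]
Among these sets $E$, choose $E_0$ to maximize $|E|-2c_0(\partial E)$. The maximum is nonnegative, so $|E_0|\le n_0/(4\Delta)$. If $|E|\le n_0/4$, we may compare $E\cup E_0$ with $E_0$ and obtain
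\begin{equation}\label{eq:prune}
|E\setminus E_0|\le2c_0(\partial(E\cup E_0))-2c_0(\partial E_0)\le2c_0(\partial E).
\end{equation}

Let $c$ be the sum of the weights $2\beta c_0$ of all the blocks and of the following flows along shortest paths:
\begin{itemize}
\item $\beta$ units to $o$ from each vertex of $O$ and of each set $E_0$;
\item $l$ units from $o$ to $f$;
\item $4l$ units to $f$ from each block, supplied equally by its vertices.
\end{itemize}
Since $n\beta=tl$, the total does not exceed the stated bound.

Let $E$ be any set that avoids $f$. If it contains $o$ or more than a quarter of some block, then $c(\partial E)\ge l$. Otherwise \eqref{eq:prune} and the flows to $o$ give $c(\partial E)\ge|E|\beta$. Thus $c$ is feasible in \eqref{eq:LP}.
\end{proof}

\subsection{Hankel matrices}

Let $\Gamma$ be the space of $m\times m$ Hankel matrices over $\ff_q$, which has dimension $2m-1$, and let $\pi$ be uniform. A step of the {\em Hankel walk} adds $z\,v_xv_x^\intercal$, where $v_x=(1,x,\dots,x^{m-1})^\intercal$ and $x,z$ are independent uniform elements of $\ff_q$.

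\begin{lemma}\label{lem:hankel}
If $q\ge4m$, the Hankel walk is $(1/4,0)$-expanding, and any two positions are joined by at most $2m-1$ steps. A uniformly random Hankel matrix has expected corank at most $m^2/q$.
\end{lemma}

\begin{proof}
The characters of $\Gamma$ correspond to polynomials of degree at most $2m-2$. The eigenvalue of $W$ at a character is the fraction of $x\in\ff_q$ at which the polynomial vanishes. The nontrivial eigenvalues thus lie in $[0,1/2]$. Hence $\ip\psi{W\psi}\le a^2+\frac12(a-a^2)$, which is \eqref{eq:exp} with $\phi=1/4$ and $\epsilon=0$.

Any $2m-1$ of the matrices $v_xv_x^\intercal$ form a basis of $\Gamma$, by the Vandermonde determinant. Finally, $\det H$ is a polynomial of degree $m$ on $\Gamma$ that does not vanish at the antidiagonal permutation matrix. By the Schwartz--Zippel lemma it vanishes with probability at most $m/q$.
\end{proof}

\subsection{Integer matrices}

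The Hankel walk is tied to one characteristic. To treat all fields with one graph we use integer matrices. Let $\Gamma=\ZZ^{m\times m}$, and let $\pi_\sigma(H)$ be proportional to $\exp(-\|H\|^2/2\sigma^2)$, where $\|\cdot\|$ is the Frobenius norm. A step of the {\em Gaussian walk} $W_\sigma$ chooses a uniformly random column $x\in\{0,1\}^m$. It then resamples $H$ from $\pi_\sigma$ conditioned on the coset $\{H+xz^\intercal:z\in\ZZ^m\}$.

\begin{lemma}\label{lem:gauss}
For every $m$ and $\epsilon>0$, the following hold when $\sigma$ is sufficiently large.

(1) The Gaussian walk is $(\phi,\epsilon)$-expanding with $\phi=10^{-3}m^{-1/2}$.

(2) For every prime $p$ and every $H_0\in\Gamma$, the expected corank of $H-H_0$ modulo $p$, where $H\sim\pi_\sigma$, is at most $2$.
\end{lemma}

The proof is given in the Appendix. One step changes at most a fraction $1/m$ of the subspace $\gr(H)$, while it leaves a set of measure $1/2$ with probability $\Omega(1/\sqrt m)$. The ratio of these two quantities is the source of the gap in the next section.

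\section{One Graph for All Linear Regenerating Codes}\label{sec:main}

We consider codes whose file size satisfies
\begin{equation}\label{eq:eff}
M\ge(n-r)l,\qquad\text{that is,}\qquad\dim X\le rl .
\end{equation}

\begin{example}\label{ex:codes}
MSR codes satisfy \eqref{eq:eff} with equality. Cascade and Moulin codes \cite{Elyasi20,Duursma21}, which for $k=d$ have the parameters of determinant codes, satisfy
\[
l=\sum_{j=0}^s(d-k)^{s-j}\binom kj,\qquad
\beta=\sum_{j=1}^s(d-k)^{s-j}\binom{k-1}{j-1},\qquad
M=kl-\binom k{s+1}
\]
for some $1\le s\le k$. Pascal's rule gives $l-(n-k)\beta=\binom{k-1}s$, and a termwise comparison gives $r\ge k/s$. Hence
\[
kl-M=\frac k{s+1}\binom{k-1}s\le r\big(l-(n-k)\beta\big)=(r-n+k)l,
\]
which is \eqref{eq:eff}.
\end{example}

\begin{theorem}\label{thm:main}
For every integer $g>32$ and all sufficiently large $n$ there are a connected graph $G$ on $n$ vertices and an integer $L$ with the following property. Let $\lceil t\rceil=g$, and let $\cC$ be any linear code, over any finite field, that satisfies \eqref{eq:eff}. Then any $\beta$-limited linear procedures for its $n$ nodes have average bandwidth
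\[
\bar B\ge\frac{t}{32}\,Ll,\qquad\text{whereas}\qquad\Lambda(G,f)\le19Ll\quad\text{for all }f .
\]
The AF procedure on $G$ has bandwidth at most $3tLl$.

If only fields of a given characteristic $p$ are considered, such a graph exists for all $n\ge(pg)^{Cg^2}$, where $C$ is an absolute constant.
\end{theorem}

Since the code is chosen after the graph, we have no control over the spaces $U_{fi}$ beyond their dimensions. The next lemma needs nothing more. It says that a tensor power of $\gr(H_0)$ is hard to recover from small pieces of distant labels.

\begin{lemma}\label{lem:tensor}
Let $H_0$ and $H_j$, $j\in J$, be $m\times m$ matrices such that every $H_j-H_0$ is invertible. Put $Q_j=\gr(H_j)^{\otimes K}$ and $N=m^K$. For any subspaces $U_j$ of a space $U$,
\[
\dim\Big((U\otimes Q_0)\cap\sum_{j\in J}U_j\otimes Q_j\Big)\le\frac N{K+1}\sum_{j\in J}\dim U_j .
\]
\end{lemma}

\begin{proof}
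Apply the map $(x,y)\mapsto(x,y-H_0x)$ in each tensor factor, so that $H_0=0$ and all other $H_j$ are invertible. The space $(F^m\oplus F^m)^{\otimes K}$ is a direct sum of copies of $(F^m)^{\otimes K}$ indexed by the subsets $I\subset[K]$, and $Q_0$ is the copy with $I=\emptyset$.

Let $\cW=\bigoplus_jU_j\otimes(F^m)^{\otimes K}$, and let $\Sigma:\cW\to U\otimes(F^m)^{\otimes K}$ be the summation map. For $a\in[K]$, let $D_a$ act on the $j$th summand of $\cW$ as $H_j$ in the $a$th factor $F^m$. These operators are invertible and commute. Write $D_I=\prod_{a\in I}D_a$.

The elements of $\sum_jU_j\otimes Q_j$ are the vectors $(\Sigma D_Iw)_{I}$ with $w\in\cW$. The intersection in the lemma is therefore $\Sigma\cW_0$, where
\[
\cW_0=\{w\in\cW:\ \Sigma D_Iw=0\text{ for all }I\ne\emptyset\}.
\]
Choose a subspace $\cW_1\subset\cW_0$ that $\Sigma$ maps bijectively onto $\Sigma\cW_0$.

We claim that the spaces $D_{[a]}\cW_1$, $a=0,\dots,K$, are independent. Suppose that $\sum_aD_{[a]}w_a=0$ with $w_a\in\cW_1$, and let $b$ be the least index with $w_b\ne0$. Apply $\Sigma D_{[b]}^{-1}$. The terms with $a>b$ vanish by the definition of $\cW_0$, so $\Sigma w_b=0$, a contradiction. Hence $(K+1)\dim\cW_1\le\dim\cW$.
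\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em The graph.} Put $K=8g$ and $m=KL$. The graph consists of one block and a vertex $o$, joined as follows. For each occupied position, a new path with $L$ edges leads from one vertex at that position to $o$. Any remaining vertices are attached to $o$ as leaves. Vertices at the same position are adjacent, so the diameter is at most $2L+2\le3L$. There are two choices of the block.

\begin{itemize}
\item To treat all fields, take $L=10^6g^2K$ and the Gaussian walk of Lemma~\ref{lem:gauss} with $\epsilon=\min\{\phi/(96L),1/m\}$. Fix a finite set of positions of mass at least $1-\epsilon/2$. For large $n$, all the vertices other than $o$ and the inner vertices of the paths can be distributed over these positions to form an $\epsilon$-accurate block. When the field is given, we reduce the positions modulo its characteristic.

\item For a given characteristic $p$, take $L=24g$ and the Hankel walk over $\ff_q$, where $q$ is the least power of $p$ with $q\ge m^2$. Here $\phi=1/4$ and $\epsilon=0$. Put equally many vertices at all positions, leaving fewer than $|\Gamma|$ leaves. We require $n\ge3L^2|\Gamma|$, which holds for $n\ge(pg)^{Cg^2}$. We extend $F$ so that it contains $\ff_q$.
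\end{itemize}

In both cases $L\ge\max\{24g,g/\phi\}$, and at most $n/(3L)$ vertices lie outside the block. Let $H_i$ be the position of a block vertex $i$, and let $\kappa_{ij}$ be the corank of $H_j-H_i$ over $F$. By Lemmas~\ref{lem:hankel} and~\ref{lem:gauss}, the average of $\kappa_{ij}$ over the block vertices $j$ is at most $2+m\epsilon$. Thus
\begin{equation}\label{eq:corank}
\sum_j\kappa_{ij}\le3n\qquad\text{for every }i .
\end{equation}
Lemma~\ref{lem:LP} gives $\Lambda(G,f)\le3tl/\phi+15Ll+tl/3\le19Ll$. The AF procedure costs at most $n\beta\cdot3L=3tLl$.

{\em The labeling.} Give a block vertex $i$ the label $Q_i=\gr(H_i)^{\otimes K}$, of dimension $N=m^K$. Along each path, let the labels form a decreasing chain that loses $N/L$ dimensions per edge. The vertex $o$ and the leaves have label $0$. By \eqref{eq:lip}, Lemma~\ref{lem:sub} applies with $\lambda=1/L$, so
\begin{equation}\label{eq:up}
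\bar R\le N(l+\bar B/L).
\end{equation}

{\em A sample of failed nodes.} Let $f_1,f_2,\dots$ be independent uniformly random nodes, and put $Z_a=\bigcap_{j\le a}\ker P_{f_j}$, with $Z_0=X$. The numbers
\[
\EE(\dim Z_a-\dim Z_{a+1})=\frac1n\sum_{i\in V}\EE\dim P_iZ_a
\]
do not increase with $a$, and by \eqref{eq:eff} their sum is at most $rl$. Take $b=\lfloor4r\rfloor$ and $Z=Z_b$, and write $e_i=\dim P_iZ$. Then
\begin{equation}\label{eq:ei}
\EE\sum_{i\in V}e_i\le\frac{nrl}{b+1}\le\frac{nl}4 .
\end{equation}
The space $Z\otimes Y$ is the common kernel of the maps $P_{f_j}\otimes I$, $j\le b$. Therefore
\begin{equation}\label{eq:sample}
\dim\big((S+Z\otimes Y)/(Z\otimes Y)\big)\le R_{f_1}+\dots+R_{f_b}.
\end{equation}

{\em The contribution of one node.} Fix a block vertex $i$, and let
\[
T_i=Z\otimes Y+\sum_{j\ne i}X_j\otimes Q_j,
\]
where $j$ runs over the block. We estimate the dimension of $X_i\otimes Q_i$ modulo $T_i$ by using the repair of $i$ itself. Apply $P_i$ to the first tensor factor, followed by the projection onto $U=F^l/P_iZ$. The space $X_i\otimes Q_i$ is mapped onto $U\otimes Q_i$, of dimension $N(l-e_i)$. The space $T_i$ is mapped onto $\sum_{j\ne i}U_j\otimes Q_j$, where $U_j$ is the image of $U_{ij}$ and has dimension at most $\beta$.

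Change each $H_j$ by a matrix of rank $\kappa_{ij}$ so that its difference with $H_i$ becomes invertible, and let $Q'_j$ be the resulting label. By \eqref{eq:lip}, $Q_j$ lies in the sum of $Q'_j$ and a space of dimension at most $N\kappa_{ij}/L$. Lemma~\ref{lem:tensor} and \eqref{eq:corank} now give
\[
\dim\Big((U\otimes Q_i)\cap\sum_{j\ne i}U_j\otimes Q_j\Big)\le\frac{Nn\beta}{K+1}+\frac{3Nn\beta}L\le\frac{Nl}8+\frac{Nl}8 .
\]
Hence $X_i\otimes Q_i$ has dimension at least $N(3l/4-e_i)$ modulo $T_i$.

{\em Conclusion.} Add the spaces $X_i\otimes Q_i$ of the block vertices to $Z\otimes Y$ one at a time. Each of them increases the dimension by at least its dimension modulo $T_i$. The block has at least $2n/3$ vertices. Taking expectations in \eqref{eq:sample} and using \eqref{eq:ei}, we obtain
\[
b\bar R\ge N\Big(\frac{2n}3\cdot\frac{3l}4-\frac{nl}4\Big)=\frac{Nnl}4 .
\]
Since $b\le4r$, this gives $\bar R\ge Ntl/16$. By \eqref{eq:up} and $t>32$, we have $\bar B\ge(t/16-1)Ll\ge tLl/32$.
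\end{proof}

\begin{corollary}
Consider linear MSR codes with $d=n-1$ and $\beta$-limited linear procedures, where the code and the field are chosen optimally for the graph. If $n\to\infty$ while $t=n/(n-k)$ stays bounded and exceeds $32$, the largest ratio of $\bar B$ to the average cutset bound, over all connected graphs, is eventually between $t/608$ and $t$. If the characteristic is fixed and $t$ is allowed to grow, the ratio can be $\Omega(\sqrt{\log n/\log\log n})$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:main}. For the last claim, take the largest $g$ with $(pg)^{Cg^2}\le n$ and put $n-k=\lceil n/g\rceil$.
\end{proof}

\section{The Worst Graph for a Given MDS Code}\label{sec:mds}

We now choose the graph after the code. This gives a nearly logarithmic gap and removes the restriction to $\beta$-limited procedures. For an $(n,k)$ MDS code we put $\beta=l/(n-k)$ in \eqref{eq:par} and \eqref{eq:LP}. Thus $r=n-k$, $\dim X=rl$, and any $r$ of the spaces $X_i$ span $X$.

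\begin{theorem}\label{thm:mds}
There is an absolute constant $c_1>0$ with the following property. For every linear MDS code with $k<n$ over a field of characteristic $p$, there is a connected graph $G$ on its nodes on which any linear procedures for the $n$ nodes satisfy
\[
\bar B\ge\frac{c_1\,\mu}{\ln p\,\ln^3(2\mu)}\,\max_f\Lambda(G,f).
\]
\end{theorem}

We will place the nodes so that the space $S$ in \eqref{eq:S} is almost all of $X\otimes Y$. Its codimension is reduced by a fixed factor with each node, in the manner of the argument of Alrabiah and Guruswami \cite{AG21}. The labels come from the following lemma. Let $H^{(j)}$ be obtained by raising the entries of $H$ to the power $p^j$.

\begin{lemma}\label{lem:span}
Let $m=2^K$ and $q=p^{K+2}$, and suppose that $\ff_q\subset F$. For an $m\times m$ Hankel matrix $H$ over $\ff_q$, put
\[
Q_H=\bigotimes_{j=0}^{K-1}\gr(H^{(j)})\subset Y_0=(F^{2m})^{\otimes K}.
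\]
Every set containing at least half of these Hankel matrices includes $m$ matrices whose spaces $Q_H$ span $Y_0$.
\end{lemma}

\begin{proof}
Let $A$ be the antidiagonal permutation matrix. The lines $H+\ff_qA$ partition the Hankel matrices, so one of them contains at least $q/2\ge p^K$ matrices of the set.

Apply $(x,y)\mapsto(x,A^{-1}(y-H^{(j)}x))$ in the $j$th factor. After the factors are regrouped, $Q_{H+zA}$ becomes $w(z)\otimes(F^m)^{\otimes K}$, where $w(z)=\bigotimes_j(1,z^{p^j})\in F^{m}$. The coordinates of $w(z)$ are distinct monomials of degree less than $p^K$. Hence the vectors $w(z)$ at any $p^K$ points span $F^m$, and some $m$ of them form a basis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mds}]
If $\mu<64\ln p$, take the complete graph. It has $\Lambda\le d\beta$. By Example~\ref{ex:cut}, any $r$ helpers have $\sum\dim U_{fi}\ge l$, so \eqref{eq:ranks} gives $B_f\ge d\beta$. This suffices when $c_1$ is small.

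Otherwise let $K\ge2$ be the largest integer with $4(K+2)2^K\ln p\le\mu$. Take $m,q,Q_H$ as in Lemma~\ref{lem:span}, extending $F$ if necessary. Put $N=m^K$, so that $\dim Y_0=mN$. The choice of $K$ gives
\[
\ln|\Gamma|\le2m(K+2)\ln p\le\mu/2\le\ln r,\qquad t\ge\mu\ge2Km+1 .
\]

{\em The graph.} Let a block of the Hankel walk have $\lceil2Kmr/|\Gamma|\rceil$ vertices at each position. Its size $n_0$ satisfies $2Kmr\le n_0\le(2Km+1)r\le n$. Take $h=\lfloor n/n_0\rfloor$ such blocks, so that
\[
\frac t{6Km}\le h\le\frac t{2Km}.
\]
Choose a vertex at position $0$ in each block, and call the first of them $o$. Join $o$ to the other chosen vertices and to all the vertices outside the blocks. By Lemma~\ref{lem:hankel} the diameter is at most $4m$, and Lemma~\ref{lem:LP} gives
\[
\Lambda(G,f)\le12tl+20hml+tl\le18tl .
\]

{\em The labeling.} Let $Y$ be the direct sum of $h$ copies of $Y_0$, one for each block, with the copies of $Q_0$ identified. Then
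\[
\dim Y=N(1+h(m-1))\ge hmN/2 .
\]
A vertex at position $H$ receives the label $Q_H$ in the copy of its block, and the vertices outside the blocks receive $Q_0$. The map $H\mapsto H^{(j)}$ is additive and preserves rank. By \eqref{eq:lip}, inequality \eqref{eq:sub} therefore holds with $\lambda=K/m$.

{\em Placing the nodes.} Assign $n_0$ nodes to each block arbitrarily. Within a block we place the nodes one at a time, and keep track of the sum in $X\otimes Y_0$ of the spaces $X_i\otimes Q_H$, where $H$ is the position given to node $i$.

Suppose that fewer than $n_0/2$ nodes have been placed. Then at least $r$ nodes remain, and more than half of the positions have a vacant vertex. By Lemma~\ref{lem:span} and the MDS property, some $rm$ available pairs $(i,H)$ give spaces that span $X\otimes Y_0$. One of these pairs multiplies the codimension of the current sum by at most $1-1/(rm)$, and we use it.

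After $Kmr\le n_0/2$ steps the codimension is at most $e^{-K}rl\,mN$. Place the other nodes arbitrarily. Summing over the blocks, we find that
\begin{equation}\label{eq:codim}
\operatorname{codim}S\le\delta\,rl\dim Y,\qquad\delta=2e^{-K}.
\end{equation}

{\em The lower bound.} Fix any linear procedures. Let $J$ be a uniformly random set of $b=\lceil4\delta r\rceil\le n$ nodes, and put $P_J=(P_f)_{f\in J}$. By \eqref{eq:codim},
\[
\sum_{f\in J}R_f\ge\dim(P_J\otimes I)S\ge(\rk P_J-\delta rl)\dim Y .
\]
The matrix $(A_{fi})_{f,i\in J}$ has diagonal blocks $-I$, so
\[
\rk P_J\ge bl-\sum_{f,i\in J,\ f\ne i}\dim U_{fi}.
\]
By \eqref{eq:ranks}, the last sum has expectation at most $b(b-1)\bar B/(n-1)$. Taking expectations and dividing by $b\dim Y$, we obtain
\[
\frac{\bar R}{\dim Y}\ge l-\frac{\delta rl}b-\frac{b-1}{n-1}\bar B\ge\frac{3l}4-\frac{8\delta}t\bar B .
\]
Hence either $\bar B\ge tl/(32\delta)=e^Ktl/64$, or $\bar R\ge\frac12l\dim Y$. In the second case \eqref{eq:sub} gives
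\[
\frac Km\bar B\ge\frac{h(m-1)-1}2\,l\ge\frac{hml}4\ge\frac{tl}{24K}.
\]
In both cases $\bar B\ge mtl/(64K^2)$. The maximality of $K$ gives $m>\mu/(8(K+3)\ln p)$, and $K\le\log_2\mu$. Together with $\Lambda\le18tl$, this proves the theorem.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:mds} give the following statement.

\begin{corollary}
Fix a prime $p$, and let $\cC$ be any linear MSR code of characteristic $p$ with $d=n-1$. Consider the ratio of the least bandwidth of a linear procedure to $\Lambda(G,f)$. Its maximum over all connected graphs $G$ and all $f$ is $\mu^{1-o(1)}$ as $\mu\to\infty$. The same holds if only IP on spanning trees is allowed.
\end{corollary}

\section{Concluding Remarks}

For linear codes and procedures on general graphs, the gap between IP and the cutset bound is, in the worst case, a weakness of the bound. Our results leave several questions open.

Both converse theorems assume linearity. We do not know whether nonlinear regenerating codes can come within a constant factor of the cutset bound on every graph.

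Theorem~\ref{thm:main} concerns procedures in which each helper contributes at most $\beta$ symbols. It says nothing about a code that is designed for the graph and draws much more from nearby helpers. Theorem~\ref{thm:mds} allows such contributions, but chooses the graph after the code.

Finally, the version of Theorem~\ref{thm:main} for all fields rests on a compactness argument and gives no explicit bound on $n$. In fixed characteristic, the worst gap for MSR codes designed for the graph, with $\beta$-limited linear procedures, lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$. Its order is unknown.

\appendix[Proof of Lemma~\ref{lem:gauss}]

We use two elementary properties of the distribution on $\ZZ$ with weights proportional to $\exp(-(z-y)^2/2s^2)$, where $s\ge1$. Moving the center $y$ by $\eta$ changes it by $O(|\eta|/s)$ in total variation. As $s\to\infty$, the variable $(z-y)/s$ converges in distribution to a standard Gaussian, uniformly in $y$.

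{\em Part (2).} The entries of $H$ are independent. Two consecutive residue classes modulo $p$ are disjoint, and their probabilities differ by $O(1/\sigma)$. For large $\sigma$, every residue class modulo every prime thus has probability at most $2/3$.

It follows that a column of $H-H_0$ lies in a given subspace of codimension $i$ with probability at most $(2/3)^i$. The corank is the number of columns that lie in the span of the preceding ones. Its expectation is therefore at most $\sum_{i\ge1}(2/3)^i=2$.

{\em Part (1).} Resampling in the direction $x$ is an orthogonal projection $\Pi^\sigma_x$ in $L^2(\pi_\sigma)$, and $W_\sigma=\EE_x\Pi_x^\sigma$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{m\times m}$. Define $\Pi_x$ and $W=\EE_x\Pi_x$ on $L^2(\gamma)$ in the same way, with $z\in\mathbb R^m$. We first prove the inequality for $W$ and then transfer it to $W_\sigma$.

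{\em Step 1: the continuous walk.} We show that every $\psi:\mathbb R^{m\times m}\to[0,1]$ with mean $a$ satisfies
\begin{equation}\label{eq:cont}
a-\ip\psi{W\psi}\ge\frac{a(1-a)}{144\sqrt m}.
\end{equation}
Let $O_x$ be the orthogonal projection of $\mathbb R^m$ onto $x^\perp$, and let $v$ be a unit vector. Write $x=(\mathbf1+\xi)/2$, where $\xi$ is a vector of random signs. The variable $\ip\xi v$ is symmetric, with second moment $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality, $\ip\xi v^2\ge1/2$ with probability at least $1/12$. By symmetry, $\ip xv^2\ge1/8$ with probability at least $1/24$. Since $\|x\|^2\le m$, for every $i\ge1$ we have
\[
\EE\|O_xv\|^i\le\theta_i:=\frac{23}{24}+\frac1{24}e^{-i/(16m)} .
\]
On the span of the Hermite polynomials of degree $i$, the operator $\Pi_x$ acts as the $i$th symmetric power of $O_x\otimes I$ \cite[Ch.~4]{Janson97}. On this space $W$ is self-adjoint. For independent directions $x_1,\dots,x_j$ and the standard basis $e_1,\dots,e_m$, we thus have
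\[
\|W\|^j=\|W^j\|\le\EE\|O_{x_1}\cdots O_{x_j}\|^i\le m^{i/2}\sum_{u=1}^m\EE\|O_{x_1}\cdots O_{x_j}e_u\|^i\le m^{i/2+1}\theta_i^j ,
\]
where operators carry the operator norm. Letting $j\to\infty$ shows that $\|W\|\le\theta_i$ on this space.

Put $b=\lceil5\sqrt m\rceil\le6\sqrt m$ and $\omega=\pi/(2b)$. Then $\cos\omega\ge1-\pi^2/(200m)\ge e^{-1/(16m)}$. Let $T$ be the Gaussian noise operator with correlation $\cos\omega$, which multiplies Hermite polynomials of degree $i$ by $\cos^i\omega$. We have shown that $W\preceq\frac{23}{24}I+\frac1{24}T$. Since $\ip\psi\psi\le a$, it follows that
\[
a-\ip\psi{W\psi}\ge\tfrac1{24}\ip\psi{T(1-\psi)} .
\]
We finish with the rotation argument of \cite{KO12}. Let $H,H'$ be independent samples from $\gamma$, and put $H_u=H\cos u\omega+H'\sin u\omega$ for $u=0,\dots,b$. Given these matrices, let $\zeta_u$ be independent bits with means $\psi(H_u)$. The matrices $H_0$ and $H_b$ are independent, and consecutive matrices have correlation $\cos\omega$. Therefore
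\[
a(1-a)=\Pr(\zeta_0=1,\zeta_b=0)\le\sum_{u<b}\Pr(\zeta_u=1,\zeta_{u+1}=0)=b\,\ip\psi{T(1-\psi)},
\]
which proves \eqref{eq:cont}.

{\em Step 2: passing to the limit.} Suppose that part (1) fails for a sequence $\sigma\to\infty$, with functions $\psi_\sigma$. Rescale the lattice by $1/\sigma$, so that $\pi_\sigma$ converges weakly to $\gamma$. Along a subsequence, the measures $\psi_\sigma\pi_\sigma$ converge weakly to $\psi\gamma$ for some $\psi$ with values in $[0,1]$. The means of the $\psi_\sigma$ converge to the mean $a$ of $\psi$.

Fix directions $x_1,\dots,x_j$ that generate the group $\ZZ^m$. Put $\Pi^\sigma=\Pi^\sigma_{x_1}\cdots\Pi^\sigma_{x_j}$ and $\Pi=\Pi_{x_1}\cdots\Pi_{x_j}$. We claim that
\begin{equation}\label{eq:conv}
\ip{\psi_\sigma}{\Pi^\sigma\psi_\sigma}\to\ip\psi{\Pi\psi}.
\end{equation}
A step from an integer matrix $H$ in a direction $x\ne0$ adds $xz^\intercal$. The coordinates of $z$ are independent discrete Gaussians of width $\sigma/\|x\|$, whose centers form the vector $-H^\intercal x/\|x\|^2$.

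Given two integer matrices, write $H'-H=\sum_ux_ud_u^\intercal$ with integer vectors $d_u$ of norm $O(\|H'-H\|)$. The implied constants depend only on the directions. Couple the walks from $H$ and $H'$ so that $z'=z-d_u$ at step $u$. If the earlier steps succeeded, the centers of the two distributions being coupled differ by $O(\|H'-H\|)$. So each step fails with probability $O(\|H'-H\|/\sigma)$, and if no step fails, the walks end at the same matrix.

After rescaling, the functions $\Pi^\sigma\psi_\sigma$ are therefore uniformly Lipschitz and bounded. Extend them to $\mathbb R^{m\times m}$ with the same bounds. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly to some function $\chi$.

Let $\zeta$ be any bounded Lipschitz function. Then $\Pi_x\zeta$ is again bounded and Lipschitz, and $\Pi^\sigma_x\zeta-\Pi_x\zeta\to0$ uniformly on the rescaled lattice. Iterating, we get $(\Pi^\sigma)^*\zeta-\Pi^*\zeta\to0$ uniformly, so
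\[
\ip\zeta\chi=\lim\ip{(\Pi^\sigma)^*\zeta}{\psi_\sigma}=\ip{\Pi^*\zeta}\psi .
\]
Thus $\chi=\Pi\psi$ almost everywhere, and \eqref{eq:conv} follows.

{\em Step 3: spectral measures.} A subset containing more than half of $\{0,1\}^m$ includes a pair $x,x+e_u$ for each $u$, so it generates $\ZZ^m$. Hence a random direction enlarges any proper subgroup with probability at least $1/2$. There can be at most $2^m$ enlargements. The probability that $j$ random directions do not generate $\ZZ^m$ is therefore at most $2^{-j}$ times a polynomial in $j$, which is $O((2/3)^j)$.

Let $\nu_\sigma$ be the spectral measure of $W_\sigma$ at $\psi_\sigma$, and let $\nu$ be that of $W$ at $\psi$. These measures are supported on $[0,1]$, because the operators are averages of orthogonal projections. Along a subsequence, $\nu_\sigma$ converges weakly to a measure $\nu'$ of total mass at most $a$.

The $j$th moment of $\nu_\sigma$ is the average of $\ip{\psi_\sigma}{\Pi^\sigma\psi_\sigma}\in[0,1]$ over all sequences of $j$ directions, and similarly for $\nu$. By \eqref{eq:conv}, the $j$th moment of $\nu'-\nu$ is $O((2/3)^j)$. The Stieltjes transform of $\nu'-\nu$ thus extends analytically to $|z|>2/3$. By the inversion formula, $\nu'$ and $\nu$ agree on $(2/3,1]$.

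For $y\in[0,1]$ we have $y\le\frac23+(y-\frac23)^+$ and $(y-\frac23)^+\le y/3$. Therefore
\[
\lim\ip{\psi_\sigma}{W_\sigma\psi_\sigma}=\int y\,d\nu'\le\frac{2a}3+\int\Big(y-\frac23\Big)^+d\nu\le\frac{2a}3+\frac13\ip\psi{W\psi}.
\]
Together with \eqref{eq:cont}, this gives
\[
\lim\ip{\psi_\sigma}{W_\sigma(1-\psi_\sigma)}\ge\frac{a(1-a)}{432\sqrt m}\ge2\phi\,a(1-a).
\]
Since the $\psi_\sigma$ violate \eqref{eq:exp}, the same limit is at most $2\phi a(1-a)-\epsilon$. This contradiction completes the proof. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AG21}
O.~Alrabiah and V.~Guruswami, ``An exponential lower bound on the sub-packetization of minimum storage regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~12, 2021.

\bibitem{Cadambe13}
V.~R. Cadambe, S.~A. Jafar, H.~Maleki, K.~Ramchandran, and C.~Suh, ``Asymptotic interference alignment for optimal repair of MDS codes in distributed storage,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~5, pp.~2974--2987, 2013.

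\bibitem{Cao26}
C.~Cao, ``An $\Omega(\sqrt{\log k})$ to $O(\log k)$ gap between the cut bound and network coding capacity in undirected multiple-unicast networks,'' arXiv:2612.43920.

\bibitem{Dimakis10}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.

\bibitem{Duursma21}
I.~M. Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~5, pp.~552--587, 2021.

\bibitem{Elyasi16}
M.~Elyasi and S.~Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, pp.~6683--6697, 2016.

\bibitem{Elyasi20}
M.~Elyasi and S.~Mohajer, ``Cascade codes for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~12, pp.~7490--7527, 2020.

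\bibitem{FRT04}
J.~Fakcharoenphol, S.~Rao, and K.~Talwar, ``A tight bound on approximating arbitrary metrics by tree metrics,'' \emph{J. Comput. System Sci.}, vol.~69, no.~3, pp.~485--497, 2004.

\bibitem{Gerami13}
M.~Gerami, M.~Xiao, M.~Skoglund, K.~W. Shum, and D.~Lin, ``Optimized-cost repair in multi-hop distributed storage systems with network coding,'' arXiv:1303.6046.

\bibitem{GW95}
M.~X. Goemans and D.~P. Williamson, ``A general approximation technique for constrained forest problems,'' \emph{SIAM J. Comput.}, vol.~24, no.~2, pp.~296--317, 1995.

\bibitem{GKR03}
A.~Gupta, A.~Kumar, and T.~Roughgarden, ``Simpler and better approximation algorithms for network design,'' in \emph{Proc. 35th ACM Symposium on Theory of Computing}, 2003, pp.~365--372.

\bibitem{Janson97}
S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KO12}
G.~Kindler and R.~O'Donnell, ``Gaussian noise sensitivity and Fourier tails,'' in \emph{Proc. 27th IEEE Conference on Computational Complexity}, 2012, pp.~137--147.

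\bibitem{PB1}
A.~Patra and A.~Barg, ``Node repair on connected graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~5, pp.~3081--3095, 2022.

\bibitem{PB2}
A.~Patra and A.~Barg, ``Node repair on connected graphs, Part II,'' arXiv:2211.00797.

\bibitem{PB3}
A.~Patra and A.~Barg, ``Generalized regenerating codes and node repair on graphs,'' arXiv:2405.11714.

\bibitem{Rashmi11}
K.~V. Rashmi, N.~B. Shah, and P.~V. Kumar, ``Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp.~5227--5239, 2011.

\bibitem{Ye17}
M.~Ye and A.~Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, pp.~2001--2014, 2017.

\bibitem{Zhang26}
X.~Zhang, B.~Li, and Z.~Li, ``Network coding can beat routing in undirected multiple-unicast networks,'' arXiv:2610.09367.

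\end{thebibliography}

\end{document}
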